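\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\title{The limits of kernel regression estimates for \textit{t} process covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study kernel regression when the covariate is an infinite dimensional \textit{t} process, or another scale mixture of a Gaussian process, and the response depends on the scale. The scale can be read off exactly from a single covariate curve. We show that the near neighbors of a typical curve nevertheless have a smaller scale, so that kernel estimates target the wrong conditional distribution, whatever the bandwidth. If the Gaussian process has small ball exponent $t>0$, then in every norm the ratio of the two scales is asymptotically nonrandom and bounded away from $0$ and $1$. In a Hilbert space, the ratio is $2/(2+t)$. In particular, for jointly \textit{t} distributed data with a Brownian covariate in $L_2[0,1]$, the kernel estimate of the conditional covariance converges to one half of its true value. When the small ball function grows only like a power of $\log(1/h)$, the ratio is $1$ in every norm. When the smoothness of the covariate is also random, the heavy tails make the neighbors strictly smoother than the given curve, and we determine their smoothness.
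\\

\textit{Keywords:} Conditional covariance, Gaussian scale mixture, Inconsistency, Nearest neighbors, Randomly centered small ball, \textit{t} process
\end{abstract}

\section{Introduction} \label{sec:1}
Let $(\X_1,\Y_1),\ldots,(\X_n,\Y_n)$ be independent copies of $(\X,\Y)$, where the covariate $\X$ takes values in a separable Banach space. A kernel estimate of a conditional parameter $\Theta(\x)$ is computed from those observations for which $\X_i$ is close to $\x$. Its rationale is that such observations resemble an observation at $\x$. For covariates in $\mathbb{R}^q$, this is correct at almost every $\x$, without any continuity assumption \citep{devroye}. For infinite dimensional covariates, the theory is usually developed under a H\"older condition \citep{ferratyvieu}.

In \cite{cc}, convergence rates were derived under such a condition for a wide class of parameters, including the conditional covariance operator. Their covariates include the \textit{t} process $\X=\sqrt{V}\G$, where $\G$ is Gaussian and the scale $V$ is an independent inverse gamma variable. The simplest model that combines this parameter with this covariate is the one in which $(\X,\Y)$ is jointly \textit{t} distributed. In that model, the conditional covariance of $\Y$ is proportional to $V$. Now, $V$ is a function of $\X$; for a Brownian $\G$, it is the quadratic variation of $\X$. But this function is nowhere continuous, and the existing theory does not apply. We ask what the kernel estimate converges to. Equivalently, what is the scale of the near neighbors of a typical sample path of a \textit{t} process?

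It is known that local averaging may be inconsistent in infinite dimensions \citep{abc,cg}. This is tied to the density theorem, which was studied for Gaussian measures on Hilbert spaces in \cite{preiss}, \cite{tiser} and \cite{prt}; a spectral criterion is given in \cite{ldt}. The negative results in these works rest on sets constructed for the purpose, and they do not identify the limit of the estimate in a given statistical model. The probability that a Gaussian element falls in a small ball around an independent copy of itself was investigated in \cite{dereich} and \cite{dl}. We shall use the concentration and the superadditivity arguments of the latter paper. Our question, however, concerns the dependence of this probability on a mismatch between the two variances.

Related effects are known for long vectors with identically distributed coordinates. In \cite{hmn}, it was observed that the nearest neighbor rule may favor the population with the smaller variance. In lossy source coding, a codeword that matches the source string has an atypical empirical distribution, and the best Gaussian codebook has a smaller variance than the source \citep{zr,kz}. That deficit in variance equals the distortion, and so it vanishes as the radius of the ball goes to zero. The Laplace transform that we minimize in the Hilbert case has the form of the marginal likelihood of a scaled Gaussian prior, which was studied in \cite{svz}.

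We show that for \textit{t} processes there is a deficit that persists as the radius goes to zero. The two small ball regimes distinguished in \cite{cc} behave in opposite ways. In the polynomial regime, the scale of the neighbors is a nonrandom fraction of the scale of $\x$, and this fraction stays away from $1$. In the logarithmic regime, the fraction is $1$. Both statements hold in an arbitrary norm, where no formula for the small ball probability is available. In a Hilbert space, we compute the fraction.

The model and the estimates are described in Section~\ref{sec:2}. The scale of the neighbors is determined in Section~\ref{sec:3}, and the limits of the estimates in Section~\ref{sec:4}. Covariates with random smoothness are treated in Section~\ref{sec:5}. A consistent modification of the estimate and some open points are discussed in Section~\ref{sec:6}. All proofs are collected in Section~\ref{sec:7}.

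\section{Scale mixtures and kernel estimates} \label{sec:2}
Let $\mathcal{C}$ be an infinite dimensional separable Banach space, and let $\G$ be a centered Gaussian element whose support is $\mathcal{C}$. The covariate is $\X=\sqrt{V}\G$, where $V>0$ is independent of $\G$ and has distribution $\Pi$. We call $V$ the scale of $\X$. The \textit{t} process with $\nu>0$ degrees of freedom corresponds to $V=\nu/\chi^2_\nu$. Choose $f_1,f_2,\ldots\in\mathcal{C}^*$ such that the $f_j(\G)$ are independent standard normal variables, and put
\begin{align*}
\tau(\x)=\limsup_{d\to\infty}\frac1d\sum_{j=1}^d f_j(\x)^2 .
\end{align*}
Then $\tau(\X)=V$ almost surely. The phrase `almost every $\x$' refers to the distribution of $\X$. We write
\begin{align*}
\phi(\x,h)=\PP[\|\X-\x\|\le h], \qquad m(h)=-\log\PP[\|\G\|\le h].
\end{align*}

Let $\Psi$ map the response space into a separable Banach space $\mathcal{B}$ of type 2. The kernel estimate of $\Theta(\x)=\E[\Psi(\Y)\mid\X=\x]$ is
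\begin{align*}
\widehat\Theta_n(\x,h)=\frac{\sum_{i=1}^n\Psi(\Y_i)K(h^{-1}\|\X_i-\x\|)}{\sum_{i=1}^nK(h^{-1}\|\X_i-\x\|)},
\end{align*}
with $0/0=0$. The conditions on the kernel and the bandwidth are those of \cite{cc}.
\begin{enumerate}[label=A(\roman*),ref=A(\roman*)]
\item \label{a1} $K$ vanishes outside $[0,1]$, and $0<k_1\le K\le k_2<\infty$ on $[0,1]$.
\item \label{a2} $h_n\to0$ and $n\phi(\x,h_n)\to\infty$.
\end{enumerate}
On the covariate, we impose \ref{b1} and one of \ref{b2} and \ref{b3} below. Here, $f\asymp g$ means that $f/g$ is bounded and bounded away from $0$, and $f\sim g$ means that $f/g\to1$.
\begin{enumerate}[label=B(\roman*),ref=B(\roman*)]
\item \label{b1} $\Pi$ gives positive mass to every open interval in $(0,\infty)$.
\item \label{b2} $m(h)\asymp h^{-t}(\log(1/h))^b$ as $h\to0$, for some $t>0$ and $b\ge0$.
\item \label{b3} $m(h)\sim C_0(\log(1/h))^b$ as $h\to0$, for some $C_0>0$ and $b>1$.
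\end{enumerate}
Conditions \ref{b2} and \ref{b3} are the cases $t_2>0$ and $t_2=0$ of \cite{cc}, and we need them only for balls centered at the origin. Condition \ref{b2} holds with $t=2$ for Brownian motion in the $L_p$ norms, $1\le p\le\infty$, and for the Brownian sheet in $L_2$. It holds with $t=1/H$ for fractional Brownian motion with Hurst index $H$ in the $L_2$ and the supremum norms \citep{lishao,bronski}. Condition \ref{b3} arises from exponentially decreasing covariance eigenvalues.

\begin{example}[\textbf{Conditional covariance}] \label{ex:1}
Let $\Y=\Gamma\X+\sqrt{V}\boldsymbol{\varepsilon}$, where $\Gamma$ is a bounded linear map from $\mathcal{C}$ into a separable Hilbert space, and $\boldsymbol{\varepsilon}$ is centered Gaussian with covariance operator $\Sigma\ne0$ and independent of $(\G,V)$. For $V=\nu/\chi^2_\nu$, the pair $(\X,\Y)$ is jointly \textit{t} distributed. The conditional covariance of $\Y$ given $\X=\x$ is $\tau(\x)\Sigma$. It is estimated by the kernel weighted sample covariance, which is a continuous function of $\widehat\Theta_n(\x,h)$ for $\Psi(\Y)=(\Y\otimes\Y,\Y)$.
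\end{example}

\begin{example}[\textbf{Prediction intervals}] \label{ex:2}
Let $\Y$ be real valued in Example~\ref{ex:1}. The choice $\Psi(\Y)=\mathbb{I}(\Y\le y)$ estimates the conditional distribution function. The $0.025$ and $0.975$ quantiles of this estimate give a prediction interval with nominal coverage $95\%$.
\end{example}

\begin{example}[\textbf{Classification}] \label{ex:3}
Let $\G$ be Brownian motion in $L_2[0,1]$, let $V$ take the values $1$ and $\sigma^2$ with equal probabilities, where $\sigma>1$, and let $\Psi(\Y)=\Y=\mathbb{I}(V=\sigma^2)$. The Bayes error is zero.
\end{example}

\section{The scale of the neighbors} \label{sec:3}
For $\x\in\mathcal{C}$ and $v,h>0$, define
\begin{align*}
\ell(\x,v,h)=-\log\PP[\|\sqrt{v}\G-\x\|\le h], \qquad L(v,h)=\E[\ell(\G,v,h)].
\end{align*}
The conditional distribution of $V$ given $\|\X-\x\|\le h$ is
\begin{align} \label{eq:post}
\Pi_{\x,h}(dv)=[\phi(\x,h)]^{-1}e^{-\ell(\x,v,h)}\,\Pi(dv).
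\end{align}
One might expect $\Pi_{\x,h}$ to concentrate at $\tau(\x)$ as $h\to0$.

\subsection{The polynomial regime}
Our first theorem shows that $\Pi_{\x,h}$ does concentrate, but at a smaller value.

\begin{theorem} \label{thm:1}
Assume \ref{b2}. For all small $h$, the function $L(\cdot,h)$ attains its minimum on $(0,\infty)$, and its smallest minimizer $\kappa(h)$ satisfies
\begin{align} \label{eq:kappa}
0<\liminf_{h\to0}\kappa(h)\le\limsup_{h\to0}\kappa(h)<1 .
\end{align}
Put $\kappa_\x(h)=\kappa(h/\sqrt{\tau(\x)})$. If \ref{b1} also holds, then for almost every $\x$ and every $p>0$,
\begin{align} \label{eq:main}
\E\Big[\,|V-\kappa_\x(h)\tau(\x)|^p\;\Big|\;\|\X-\x\|\le h\Big]\longrightarrow0 \quad\text{as } h\to0 .
\end{align}
Further, $-\log\phi(\x,h)\sim\min_vL(v,h/\sqrt{\tau(\x)})\asymp m(h)$.
\end{theorem}

The function $\kappa$ depends only on the distribution of $\G$ and on the norm. In particular, it is the same for all degrees of freedom, however large. No moment condition on $V$ is needed. The next theorem gives two situations in which $\kappa(h)$ converges.

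\begin{theorem} \label{thm:2}
\begin{enumerate}[label=(\alph*)]
\item Let $\mathcal{C}$ be a Hilbert space, and let $m(h)\sim C_0h^{-t}(\log(1/h))^b$ with $C_0,t>0$ and $b\ge0$. Then, for any $\Pi$, almost every $\x$ and every $v>0$,
\begin{align} \label{eq:rate}
\lim_{h\to0}\frac{\ell(\x,v,h)}{m(h)}=\frac1v\left(v+\frac{t}{2+t}\,\tau(\x)\right)^{1+t/2}.
\end{align}
Moreover,
\begin{align*}
\lim_{h\to0}\kappa(h)=\frac{2}{2+t},
\end{align*}
and under \ref{b1}, $-\log\phi(\x,h)\sim(1+t/2)\tau(\x)^{t/2}m(h)$ for almost every $\x$.
\item Let $\G$ be Brownian motion on $[0,1]$ under the supremum norm. Then $\kappa(h)$ converges to a constant in $(0,1)$.
\end{enumerate}
\end{theorem}

The matched case $v=\tau(\x)$ of \eqref{eq:rate} goes back to \cite{dereich}. In $L_2$, the limit of $\kappa(h)$ is $1/2$ for Brownian motion and for the Brownian sheet, and it is $2H/(2H+1)$ for fractional Brownian motion. So, the $L_2$ neighbors of a path of the Brownian \textit{t} process have half of its quadratic variation.

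The bounds for the \textit{t} process derived in \cite{cc} have the small ball exponent $2t/(2+t)$. They rest on a Gaussian lower bound in which the center enters only through a factor free of $h$. Such a bound is available for centers in the Cameron--Martin space. By Theorem~\ref{thm:1}, the exponent at almost every center is $t$.

\subsection{The logarithmic regime}
Heuristically, a neighbor of $\x$ copies the leading coordinates of $\x$, is unconstrained in the remote coordinates, and is shrunk towards zero in a band of coordinates in between. Under \ref{b2}, this band is comparable in size to the leading block. Under \ref{b3}, it is negligible, and the neighbors have the correct scale.

\begin{theorem} \label{thm:3}
Assume \ref{b3}, and put $N(h)=C_0b(\log(1/h))^{b-1}$. Then, almost surely, for every $v>0$,
\begin{align} \label{eq:log}
\lim_{h\to0}\frac{\ell(\G,v,h)-\ell(\G,1,h)}{N(h)}=\frac12\left(\log v+\frac1v-1\right).
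\end{align}
If \ref{b1} also holds, then \eqref{eq:main} holds with $\kappa_\x(h)=1$ for almost every $\x$ and every $p>0$.
\end{theorem}

\section{Limits of the kernel estimates} \label{sec:4}
We allow the regression function to depend continuously on the curve and on its scale.
\begin{enumerate}[label=C(\roman*),ref=C(\roman*)]
\item \label{c1} There is a continuous $F:\mathcal{C}\times(0,\infty)\to\mathcal{B}$ with $\Theta(\x)=F(\x,\tau(\x))$ for almost every $\x$.
\item \label{c2} $\E[\|\Psi(\Y)\|^2\mid\X]\le C(1+\|\X\|+V)^q$ for some constants $C,q>0$.
\end{enumerate}
Under \ref{b1}, the pair $(\X,V)$ has support $\mathcal{C}\times(0,\infty)$, and so $F$ is uniquely determined by the distribution of $(\X,\Y)$.

\begin{theorem} \label{thm:4}
Assume \ref{b1}, \ref{c1}, \ref{c2} and one of \ref{b2} and \ref{b3}, and let $\kappa_\x(h)$ be as in Theorem~\ref{thm:1} or Theorem~\ref{thm:3}, respectively. Then, for almost every $\x$, every kernel satisfying \ref{a1} and every sequence of bandwidths satisfying \ref{a2},
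\begin{align*}
\widehat\Theta_n(\x,h_n)-F\big(\x,\kappa_\x(h_n)\tau(\x)\big)\longrightarrow\mathbf{0}\quad\text{in probability.}
\end{align*}
If $K$ is also nonincreasing on $[0,1]$, and $h_n\le h_n'\to0$, then
\begin{align*}
\sup_{h_n\le h\le h_n'}\big\|\widehat\Theta_n(\x,h)-F\big(\x,\kappa_\x(h)\tau(\x)\big)\big\|\longrightarrow0\quad\text{in probability.}
\end{align*}
\end{theorem}

By the second assertion, choosing the bandwidth from the data does not help. It applies to the adaptive bandwidth of \cite{cc}, which is selected from the range $n^{-1}(\log n)^2\le\phi(\x,h)\le2/\log n$. It also applies to the $k$ nearest neighbor estimate with $k\to\infty$ and $k/n\to0$, whose radius $h$ satisfies $k/2\le n\phi(\x,h)\le2k$ with probability tending to $1$.

\textit{Example 1 (continued).} Here, $F(\z,v)=(\Gamma\z\otimes\Gamma\z+v\Sigma,\ \Gamma\z)$, and \ref{c2} holds with $q=4$. So, the conditional mean is estimated consistently, while the estimate of the conditional covariance is $\kappa_\x(h_n)\tau(\x)\Sigma+o_\PP(1)$ in the Hilbert--Schmidt norm. Whatever the norm of $\mathcal{C}$, this estimate is consistent at almost every $\x$ under \ref{b3}, and inconsistent at almost every $\x$ under \ref{b2}. For a Brownian $\G$ in $L_2[0,1]$, it converges to one half of the conditional covariance.

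\textit{Example 2 (continued).} Here, $F(\z,v)=\Phi((y-\Gamma\z)/\sqrt{v\Sigma})$, where $\Phi$ is the standard normal distribution function. If $\kappa(h)\to\kappa$, the estimated conditional distribution converges to the normal distribution with mean $\Gamma\x$ and variance $\kappa\tau(\x)\Sigma$. Hence, the conditional coverage of the interval converges to $2\Phi(\sqrt\kappa\,\Phi^{-1}(0.975))-1$. This is about $83\%$ for a Brownian $\G$ in $L_2[0,1]$.

\textit{Example 3 (continued).} Condition \ref{b1} fails here, but by \eqref{eq:rate}, $\Pi_{\x,h}$ concentrates at that $v\in\{1,\sigma^2\}$ for which $(v+\tau(\x)/2)^2/v$ is smaller. If $\tau(\x)=1$, this is $v=1$. If $\tau(\x)=\sigma^2$, we have to compare $1+\sigma^2/2$ with $3\sigma/2$, and we get $v=1$ for $\sigma<2$ and $v=\sigma^2$ for $\sigma>2$. So, by Lemma~\ref{lem:lln}, the kernel classifier is asymptotically perfect if $\sigma>2$. If $1<\sigma<2$, it asymptotically assigns almost every curve to the class $V=1$.

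\section{Covariates with random smoothness} \label{sec:5}
The tails of $\Pi$ have played no role so far. They matter when the smoothness also varies from curve to curve. Let $\mathcal{C}$ be a Hilbert space with an orthonormal basis $\{\mathbf{u}_j\}$, and let
\begin{align} \label{eq:smooth}
\X=\sqrt{V}\sum_{j\ge1}j^{-A/2}\xi_j\mathbf{u}_j .
\end{align}
Here, $V,A,\xi_1,\xi_2,\ldots$ are independent, the $\xi_j$ are standard normal, and $A$ takes values in an interval $[\alpha_1,\alpha_2]\subset(1,\infty)$, on which it has a density bounded away from $0$. The index $A$ is determined by the decay of $\sum_{j>k}\langle\X,\mathbf{u}_j\rangle^2$, and we write $A=\alpha(\X)$. For $\alpha>1$, the equation
\begin{align} \label{eq:root}
(\alpha-1)\,y\,\big[\cot y+\cot((\alpha-1)y)\big]=1
\end{align}
has exactly one root $y$ in $(0,\pi/\alpha)$, as we shall see in the proof. Put $\alpha^*=\pi/y$, so that $\alpha^*>\alpha$.

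\begin{theorem} \label{thm:5}
In model \eqref{eq:smooth}, for almost every $\x$, the conditional distribution of $A$ given $\|\X-\x\|\le h$ converges weakly, as $h\to0$, to the point mass at
\begin{align*}
\beta_0(\x)=\begin{cases}\min\{\alpha(\x)^*,\alpha_2\}&\text{if } V=\nu/\chi^2_\nu \text{ for some } \nu>0,\\ \alpha(\x)&\text{if $V$ is constant.}\end{cases}
\end{align*}
Suppose further that $\E[\Psi(\Y)\mid\X]=F(A)$ for a continuous $F$, and that $\E[\|\Psi(\Y)\|^2\mid\X]$ is bounded. Then $\widehat\Theta_n(\x,h)$ converges to $F(\beta_0(\x))$ in the two senses of Theorem~\ref{thm:4}.
\end{theorem}

The Brownian rate of decay is $\alpha=2$, and then \eqref{eq:root} becomes $\tan y=2y$, which gives $\alpha^*=2.695\ldots$. Thus, for a Gaussian process with random smoothness, the neighbors have the correct smoothness. For the corresponding \textit{t} process, they are smoother curves with very large scales, and their smoothness does not depend on $\nu$.

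\section{Concluding remarks} \label{sec:6}
We have found the limits of kernel estimates when the response depends on the scale or the smoothness of a \textit{t} process. In \cite{cc}, the bias dominates the variance but tends to zero. In the models considered here, their H\"older condition fails, and the bias does not tend to zero. Our results are asymptotic. Since \ref{a2} forces $m(h_n)=O(\log n)$ in the setting of Theorem~\ref{thm:1}, the limits may be approached slowly, and we have not studied finite samples.

The defect in Theorem~\ref{thm:4} can be repaired by using the distance $\max\{\|\x-\z\|,|\tau(\x)-\tau(\z)|\}$ in the kernel. Suppose that \ref{b2}, \ref{c1} and \ref{c2} hold, and that $\Pi$ has a positive continuous density. By Lemma~\ref{lem:approx}, for almost every $\x$, the ball of small radius $h$ in this distance has probability at least $\exp[-c_\x m(h)]$ for some constant $c_\x$. Let $c_\x m(h_n)=(\log n)/2$. If $F$ is H\"older continuous with exponent $\beta$ at $(\x,\tau(\x))$, then the bias is $O(h_n^\beta)$ and the stochastic error is $O_\PP(n^{-1/4})$. This restores the rate $(m^{-1}(\log n))^\beta$ of \cite{cc}.

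We do not know the value of the constant in Theorem~\ref{thm:2}(b). Nor do we know whether $\kappa(h)$ converges in every norm for which $m$ is regularly varying.

\section{Proofs and mathematical details} \label{sec:7}

\subsection{Notation and standard facts}
Let $\mathcal{H}$ be the Cameron--Martin space of $\G$, with norm $|\cdot|$. For any orthonormal basis $\{\e_j\}$ of $\mathcal{H}$, we have $\G=\sum_j\xi_j\e_j$ almost surely, with independent standard normal $\xi_j$. Put $\G_d=\sum_{j\le d}\xi_j\e_j$. We identify the span of $\e_1,\ldots,\e_d$ with $\mathbb{R}^d$, and write $\ell_d$, $L_d$ and $m_d$ for the functions $\ell$, $L$ and $m$ of $\G_d$. It is convenient to use $s=v^{-1/2}$, and we set
\begin{align*}
\bar\ell(\x,s,h)=\ell(\x,s^{-2},h)=\ell(s\x,1,sh),\qquad \bar L(s,h)=L(s^{-2},h).
\end{align*}
The letters $c$ and $C$ denote positive constants, which may change from line to line. The following facts hold for both $\G$ and $\G_d$; see \cite{bogachev}.
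\begin{enumerate}[label=(F\arabic*),ref=(F\arabic*)]
\item \label{f1} By Anderson's inequality, $\ell(\x,v,h)\ge m(h/\sqrt v)$ and $m_d\le m$.
\item \label{f2} By log-concavity, $\ell(\x,v,h)$ is a finite convex function of $(\x,h)$. Hence, $\bar\ell$ and $\bar L$ are convex in $s$, and spheres are null sets. Also, every nonnegative, nonincreasing convex function $f$ on $(0,\infty)$ satisfies
\begin{align} \label{eq:conv}
|f(h')-f(h)|\le4h^{-1}|h'-h|\,f(h/2)\quad\text{for } h'\ge3h/4 .
\end{align}
\item \label{f3} For $\z\in\mathcal{H}$, we have $\ell(\z,v,h)\le m(h/\sqrt v)+|\z|^2/(2v)$ and
\begin{align*}
\big|\sqrt{2\ell(\x+\z,v,h)}-\sqrt{2\ell(\x,v,h)}\big|\le|\z|/\sqrt v .
\end{align*}
Both follow from the Cameron--Martin formula. For the second, let $v=1$ and $\ell=\ell(\x,1,h)$. H\"older's inequality gives $\ell(\x+\z,1,h)\ge(1-1/q)\ell-(q-1)|\z|^2/2$ for $q>1$. Take $q=\sqrt{2\ell}/|\z|$ if this exceeds $1$, and then interchange $\x$ and $\x+\z$.
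\item \label{f4} If $|f(\x+\z)-f(\x)|\le a|\z|$ for all $\x$ and all $\z\in\mathcal{H}$, then $f(\G)$ has variance at most $a^2$, and $\PP[\pm(f(\G)-\E f(\G))\ge u]\le\exp[-u^2/(2a^2)]$ for $u\ge0$.
\end{enumerate}
We also use de Bruijn's Tauberian theorem \citep[Theorem 4.12.9]{bgt} in the following form.
\begin{enumerate}[label=(F\arabic*),ref=(F\arabic*),start=5]
\item \label{f5} Let $D$ be a nonnegative random variable, $0<\rho<1$ and $Q(\theta)=-\log\E[e^{-\theta D^2/2}]$. Then $Q$ is regularly varying at $\infty$ with index $\rho$ if and only if $-\log\PP[D\le h]$ is regularly varying at $0$ with index $-2\rho/(1-\rho)$. In that case, $-\log\PP[D\le h]\sim\sup_{\theta>0}\{Q(\theta)-\theta h^2/2\}$.
\end{enumerate}
Finally, for $a>0$,
\begin{align} \label{eq:scaling}
\ell(\sqrt a\,\x,v,h)=\ell(\x,v/a,h/\sqrt a).
\end{align}
So, in Theorems~\ref{thm:1}--\ref{thm:3}, it is enough to consider centers $\x$ outside a null set of $\G$ that does not depend on $\Pi$. The assertions for the center $\sqrt a\,\x$ then follow on replacing $\Pi$ by the distribution of $V/a$.

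\subsection{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
By Lemma~\ref{lem:approx}, $L(v,h)\asymp m(h)$ uniformly for $v$ in compact subsets of $(0,\infty)$. Let $h$ be small. By Lemma~\ref{lem:mono}, the convex function $\bar L(\cdot,h)$ is strictly decreasing on $[1,\kappa_0^{-1/2}]$, and hence on $(0,\kappa_0^{-1/2}]$. Lemma~\ref{lem:strong} with $s=1$ and $s'=s^*\ge3$ gives
\begin{align*}
\bar L(s^*,h)\ge c(s^*-1)^2m(2h)-\bar L(1,h),
\end{align*}
and this exceeds $\bar L(1,h)$ if $s^*$ is a large enough constant. Therefore, the minimum is attained, and all the minimizers lie in $[\kappa_0^{-1/2},s^*]$. This proves \eqref{eq:kappa}.

Put $s_h=\kappa(h)^{-1/2}$ and fix $0<\delta<1/2$. Apply Lemma~\ref{lem:strong} to the points $s_h$ and $s_h\pm\delta$. Since the value of $\bar L$ at their midpoint is at least $\bar L(s_h,h)$, we get
\begin{align*}
\bar L(s_h\pm\delta,h)-\bar L(s_h,h)\ge c\delta^2m\big((2s^*+1)h/\delta\big)\ge c_\delta m(h)
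\end{align*}
for small $h$, where $c_\delta>0$. By Lemma~\ref{lem:approx}(b), the same holds for $\bar\ell(\x,\cdot,h)$ with the constant $c_\delta/2$, for all $\x$ outside a null set of $\G$. This is condition (iii) of Lemma~\ref{lem:laplace} with $N=m$. Condition (ii) follows from Lemma~\ref{lem:approx}. Condition (i) holds because $m(h/\sqrt v)\ge cv^{t/2}m(h)$ for $v\ge1$ and small $h$. Hence, \eqref{eq:main} follows.

By convexity, $\bar\ell(\x,\cdot,h)$ attains its infimum in $[s_h-\delta,s_h+\delta]$. On this interval, it differs from $\bar L(s_h,h)$ by at most $(C\delta+o(1))m(h)$, by Lemma~\ref{lem:approx}(b). By \ref{b1}, the probability that $V^{-1/2}$ falls in this interval is bounded away from $0$. Since $\phi(\x,h)=\E[e^{-\ell(\x,V,h)}]$ and $\delta$ is arbitrary, the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
(a) Let $\G=\sum_j\sqrt{\lambda_j}\xi_j\mathbf{u}_j$ be the Karhunen--Lo\`eve expansion, and put $\rho=t/(2+t)$,
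\begin{align*}
Q(\theta)=\frac12\sum_j\log(1+\theta\lambda_j),\qquad S(\theta)=\frac12\sum_j\frac{\theta\lambda_j}{1+\theta\lambda_j}\xi_j^2 .
\end{align*}
Since $Q(\theta)=-\log\E[e^{-\theta\|\G\|^2/2}]$, it is regularly varying with index $\rho$ by \ref{f5}. As $Q'$ is monotone, $\E[S(\theta)]=\theta Q'(\theta)\sim\rho Q(\theta)$. The variance of $S(\theta)$ is at most its mean. So, Chebyshev's inequality and the Borel--Cantelli lemma give $S(\theta)\sim\rho Q(\theta)$ almost surely along $\theta=q^k$, for every rational $q>1$. Since $S$ is increasing, this holds as $\theta\to\infty$.

Let $\x$ be a realization of $\G$ with this property. For every $v>0$, a Gaussian integration in each coordinate gives
\begin{align*}
-\log\E\big[e^{-\theta\|\sqrt v\G-\x\|^2/2}\big]=Q(\theta v)+v^{-1}S(\theta v)\sim c_vQ(\theta),\qquad c_v=v^\rho(1+\rho/v),
\end{align*}
where $S$ is computed from $\x$. Hence, by \ref{f5},
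\begin{align*}
\ell(\x,v,h)\sim c_v\,m(h/\sqrt{c_v})\sim c_v^{1+t/2}m(h)=v^{-1}(v+\rho)^{1+t/2}m(h).
\end{align*}
Together with \eqref{eq:scaling}, this proves \eqref{eq:rate}. By Lemma~\ref{lem:approx}(b), $L(v,h)/m(h)$ converges to $v^{-1}(v+\rho)^{1+t/2}$, locally uniformly in $v$. This function has the unique minimizer $1-\rho=2/(2+t)$, where its value is $1+t/2$. The remaining assertions follow from Theorem~\ref{thm:1}.

(b) We adapt the superadditivity argument used for $v=1$ in \citet[Theorem 6.1]{dl}. Let $W$ and $W'$ be independent Brownian motions on $[0,\infty)$, let $Z=\sqrt vW'-W$, and put
\begin{align*}
\Lambda(u)=\E\Big[-\log\sup_{|y|\le1}\PP\big[\,|y+Z(r)|\le1\text{ for all } r\le u\bigm|W\big]\Big].
\end{align*}
By the Markov property, $\Lambda$ is superadditive. So, $\Lambda(u)/u$ converges to a limit $\Lambda_v$ as $u\to\infty$. By Brownian scaling, $L(v,h)\ge\Lambda(h^{-2})$, and in particular $\Lambda_v<\infty$.

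For the reverse inequality, let $\epsilon>0$ and $|y|\le1$. If $|Z(r)-yr|\le\epsilon$ for $r\le1$, and $|y+Z(1+r)-Z(1)|\le1$ for $r\le u$, then $|Z|\le1+\epsilon$ on $[0,u+1]$. These two events are independent given $W$. Hence, with $\iota(r)=r$,
\begin{align*}
L\left(v,\frac{1+\epsilon}{\sqrt{u+1}}\right)\le\Lambda(u)+\E\Big[\sup_{|y|\le1}\ell(\G+y\iota,v,\epsilon)\Big].
\end{align*}
The last term is free of $u$, and it is finite by \ref{f3} and Lemma~\ref{lem:approx}. It follows that $h^2L(v,h)\to\Lambda_v$ for every $v$. So, the convex functions $h^2\bar L(\cdot,h)$ converge locally uniformly. Their limit is strictly convex by Lemma~\ref{lem:strong}. Their minimizers stay in a compact set, and therefore converge. The assertion now follows from \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
We use the basis and the notation of Lemma~\ref{lem:basis}. Fix a rational $\epsilon\in(0,1)$. For an integer $k$, put $d=\mathsf{n}((1+\epsilon)k)$, and consider $e^{-k-1}\le h\le e^{-k}$. All the estimates below are uniform over such $h$ as $k\to\infty$. Note that $d\sim(1+\epsilon)^{b-1}N(h)$.

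We first show that the ball of radius $h$ is narrow in most of these $d$ directions. By John's theorem \citep{ball}, there are orthonormal coordinates in $\mathbb{R}^d$ and numbers $\omega_j>0$ such that
\begin{align} \label{eq:john}
\sum_{j\le d}\omega_j^2z_j^2\le\|\z\|^2\le d\sum_{j\le d}\omega_j^2z_j^2 .
\end{align}
So, $\{\|\z\|\le e^{-u}\}$ lies between the boxes $\{\max_j\omega_j|z_j|\le e^{-u}/d\}$ and $\{\max_j\omega_j|z_j|\le e^{-u}\}$. With $\Omega(u)=\sum_{j\le d}(u+\log\omega_j)_+$, inequality \eqref{eq:normal} gives
\begin{align*}
\Omega(u)\le m_d(e^{-u})\le\Omega(u)+d\log(3d).
\end{align*}
By Lemma~\ref{lem:basis}, $m_d(e^{-u})\sim C_0u^b$ for $u=k$ and for $u=(1-\epsilon)k$. Also, $d\log(3d)=o(k^b)$. Hence, the number $d_1$ of indices $j$ with $\omega_j>e^{-k}$ satisfies
\begin{align*}
d\ge d_1\ge\frac{\Omega(k)-\Omega((1-\epsilon)k)}{\epsilon k}\ge\big((1-\epsilon)^{b-1}+o(1)\big)N(h).
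\end{align*}
Let $P$ be the orthogonal projection on these $d_1$ coordinates. By \eqref{eq:john}, $\|\z\|\le h$ implies $|P\z|\le1$.

Next, we discard the remaining directions. Put $\zeta=e^{-(1+\epsilon/2)k}$. Both the mean and the Lipschitz constant of $\|\G-\G_d\|$ are at most $\sum_{j>d}\|\e_j\|=O(k^{b-1}e^{-(1+\epsilon)k})$. So, by \ref{f4}, $\PP[\|\G-\G_d\|>\zeta]\le p_k:=\exp(-e^{\epsilon k/2})$ for large $k$. The numbers $d$ and $d_1$ grow like a power of $k$. By the Borel--Cantelli lemma and the exponential bounds for chi-square variables, almost every realization $\x$ of $\G$, with partial sums $\x_d$, satisfies
\begin{align} \label{eq:typical}
\|\x-\x_d\|\le\zeta\text{ for large } k,\qquad|\x_d|^2\sim d,\qquad|P\x_d|^2\sim d_1 .
\end{align}
Fix such an $\x$ and $v>0$. With $h_\pm=h\pm(1+\sqrt v)\zeta$, we have
\begin{align*}
e^{-\ell_d(\x_d,v,h_-)}-p_k\le e^{-\ell(\x,v,h)}\le e^{-\ell_d(\x_d,v,h_+)}+p_k .
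\end{align*}
By \ref{f3}, $\ell_d(\x_d,v,h/2)=O(k^b)$. Since $\zeta/h\le e^{1-\epsilon k/2}$, it follows from \eqref{eq:conv} that
\begin{align} \label{eq:trunc}
\ell(\x,v,h)=\ell_d(\x_d,v,h)+o(1).
\end{align}

For $w>0$, let $\X'$ have the distribution of $\sqrt w\G_d$ given $\|\sqrt w\G_d-\x_d\|\le h$. By \eqref{eq:J} and \eqref{eq:dv} below, $|\E\X'|\le|\x_d|$, $\Cov(\X')\preceq wI$ and $2w\,\partial_w\ell_d(\x_d,w,h)=d-\E|\X'|^2/w$. Since $|P\X'-P\x_d|\le1$, we have for large $k$
\begin{align*}
(|P\x_d|-1)^2\le\E|\X'|^2\le|\x_d|^2+1+w(d-d_1).
\end{align*}
Hence, by \eqref{eq:typical}, uniformly for $w$ between $1$ and $v$,
\begin{align*}
\left|\frac{2w\,\partial_w\ell_d(\x_d,w,h)}{N(h)}-\Big(1-\frac1w\Big)\right|\le C\epsilon+o(1),
\end{align*}
where $C$ depends only on $v$ and $b$. Dividing by $2w$, integrating from $1$ to $v$, using \eqref{eq:trunc} and letting $\epsilon\to0$, we obtain \eqref{eq:log}.

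It remains to verify the conditions of Lemma~\ref{lem:laplace} with $s_h=1$. Condition (iii) follows from \eqref{eq:log}. By \eqref{eq:trunc}, \eqref{eq:typical} and \ref{f3}, $\ell(\x,1,h)\le m(h)+O(N(h))$, and with \eqref{eq:log} this gives (ii). By the (B) theorem of \cite{cfm}, $u\mapsto m_d(e^{-u})$ is convex for every $d$, and hence so is $u\mapsto m(e^{-u})$. Therefore, for $v\ge1$ and small $h$,
\begin{align*}
m(h/\sqrt v)-m(h)\ge\frac{\log v}{2}\cdot\frac{m(h)-m(1)}{\log(1/h)}\ge cN(h)\log v,
\end{align*}
which is (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Fix $\x$ satisfying \eqref{eq:main} for all $p$, and put $\z_h=F(\x,\kappa_\x(h)\tau(\x))$. Condition on $\|\X-\x\|\le h$, and let $h\to0$. By \eqref{eq:main} and \ref{c2}, the second moments of $\|\Psi(\Y)\|$ and $\|F(\X,V)\|$ remain bounded. The points $(\x,\kappa_\x(h)\tau(\x))$ stay in a compact subset of $\mathcal{C}\times(0,\infty)$. So, by \eqref{eq:main} and the continuity of $F$, $\|F(\X,V)-\z_h\|$ tends to $0$ in probability, and hence in mean. The theorem now follows from Lemma~\ref{lem:lln}.
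\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:5}]
Put $x_j=\langle\x,\mathbf{u}_j\rangle$ and $U(z)=\sum_{j>z}x_j^2$. By the strong law of large numbers and summation by parts, almost every $\x$ satisfies $U(z)\sim az^{1-\alpha}/(\alpha-1)$ as $z\to\infty$, where $a>0$ and $\alpha=\alpha(\x)\in(\alpha_1,\alpha_2)$. Fix such an $\x$. Then $U(z)\le Cz^{1-\alpha}$ for all $z>0$.

Given $\theta$, $v$ and $\beta$, define $k=(\theta v)^{1/\beta}$ and $r=k\theta^{-1/\alpha}$, and put $w_\beta(u)=u^\beta/(1+u^\beta)$. A Gaussian integration gives
\begin{align*}
-2\log\E\big[e^{-\theta\|\X-\x\|^2/2}\bigm|V=v,A=\beta\big]=\sum_j\log\big(1+(k/j)^\beta\big)+\theta\sum_jx_j^2w_\beta(j/k).
\end{align*}
We write the right side as $\theta^{1/\alpha}g_\theta(r,\beta)$, so that
\begin{align*}
g_\theta(r,\beta)=\frac rk\sum_j\log\big(1+(k/j)^\beta\big)+r^{1-\alpha}\int_0^\infty k^{\alpha-1}U(ku)w_\beta'(u)\,du .
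\end{align*}
With $y=\pi/\beta$, we have $\int_0^\infty\log(1+u^{-\beta})\,du=\pi/\sin y$. Also, $\int_0^\infty u^{1-\alpha}w_\beta'(u)\,du$ equals $(\alpha-1)y/\sin((\alpha-1)y)$ if $\beta>\alpha-1$, and it is infinite otherwise. Accordingly, on the compact set $[0,\infty]\times[\alpha_1,\alpha_2]$, define
\begin{align*}
g(r,\beta)=\frac{\pi r}{\sin y}+\frac{a\,r^{1-\alpha}y}{\sin((\alpha-1)y)}\quad\text{if } 0<r<\infty\text{ and }\beta>\alpha-1,
\end{align*}
and $g=\infty$ elsewhere. If $\theta\to\infty$ and $(r',\beta')\to(r,\beta)$, then
\begin{align} \label{eq:gamma}
g_\theta(r',\beta')\longrightarrow g(r,\beta).
\end{align}
This follows from dominated convergence where $g$ is finite, and from Fatou's lemma where $0<r<\infty$ and $\beta\le\alpha-1$. For $r=\infty$ and $r=0$, it follows because the first term of $g_\theta$ increases with $r$ and the second term decreases with $r$.

For $\beta>\alpha-1$, the minimum of $g(\cdot,\beta)$ is a constant multiple of $e^{f(y)/\alpha}$, where
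\begin{align*}
f(y)=\log y-(\alpha-1)\log\sin y-\log\sin((\alpha-1)y),\qquad0<y<\frac{\pi}{\max\{1,\alpha-1\}}.
\end{align*}
Since $\sin z<z$ for $z>0$, we have
\begin{align*}
f''(y)=\frac{\alpha-1}{\sin^2y}+\frac{(\alpha-1)^2}{\sin^2((\alpha-1)y)}-\frac1{y^2}>0 .
\end{align*}
Further, $f'(y)\to-\infty$ as $y\to0$, and $f'(\pi/\alpha)=\alpha/\pi>0$. So, the equation $f'(y)=0$, which is \eqref{eq:root}, has exactly one root, and this root is less than $\pi/\alpha$. Hence, $g$ has a unique minimizer $(r_0,\beta_0)$, and $\beta_0=\min\{\alpha^*,\alpha_2\}>\alpha$. Put $g_0=g(r_0,\beta_0)$.

Let $V=\nu/\chi^2_\nu$. For $\beta$ near $\beta_0$, the condition $|r-r_0|\le\delta$ means that $v$ lies in the interval $\theta^{\beta/\alpha-1}[(r_0-\delta)^\beta,(r_0+\delta)^\beta]$. The density of $V$ decays like a power. So, the probability that $(V,A)$ corresponds to a point in a fixed neighborhood of $(r_0,\beta_0)$ is at least $\theta^{-C}$ for large $\theta$. With \eqref{eq:gamma} and compactness, this gives
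\begin{align} \label{eq:mixlap}
-2\log\E\big[e^{-\theta\|\X-\x\|^2/2}\big]\sim g_0\theta^{1/\alpha}.
\end{align}
Let $\theta_h$ maximize $g_0\theta^{1/\alpha}-\theta h^2$. By \ref{f5},
\begin{align*}
-2\log\phi(\x,h)=(g_0+o(1))\theta_h^{1/\alpha}-\theta_hh^2 .
\end{align*}
Fix $\delta>0$. By \eqref{eq:gamma} and compactness, there is $\eta>0$ such that $g_\theta(r,\beta)\ge g_0+\eta$ whenever $|\beta-\beta_0|\ge\delta$ and $\theta$ is large. So, by Markov's inequality,
\begin{align*}
\PP\big[|A-\beta_0|\ge\delta,\ \|\X-\x\|\le h\big]\le\exp\Big[\tfrac12\theta_hh^2-\tfrac12(g_0+\eta)\theta_h^{1/\alpha}\Big]=o(\phi(\x,h)).
\end{align*}

Now, let $V=v$ be constant, so that $\log r=\beta^{-1}\log(\theta v)-\alpha^{-1}\log\theta$. For $|\beta-\alpha|\ge\delta$, we have $|\log r|\to\infty$ uniformly, and hence $g_\theta(r,\beta)\to\infty$ uniformly. Redefine $\beta_0=\alpha$, let $r_0$ minimize $g(\cdot,\alpha)$, and put $g_0=g(r_0,\alpha)$. The values of $\beta$ with $|r-r_0|\le\delta$ form an interval of length at least $c/\log\theta$ that shrinks to $\alpha$. So, \eqref{eq:mixlap} holds again, and the rest of the argument is unchanged.

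The assertion on $\widehat\Theta_n$ follows from Lemma~\ref{lem:lln} with $\z_h=F(\beta_0)$.
\end{proof}

\subsection{Results required to prove Theorem~\ref{thm:1}}
The first lemma is a version, for two different variances, of the concentration results in \cite{dl}.

\begin{lemma} \label{lem:approx}
(a) As $d\to\infty$, $m_d\to m$ and $L_d\to L$ pointwise, and
\begin{align} \label{eq:Lbound}
m_d\Big(\frac h{\sqrt v}\Big)\le L_d(v,h)\le2m\Big(\frac h{2\sqrt v}\Big)+\frac2v\,m\Big(\frac h2\Big)+\frac1{2v}.
\end{align}
(b) Assume \ref{b2}, and let $I\subset(0,\infty)$ be a compact interval. The functions $\bar L(\cdot,h)/m(h)$ are uniformly Lipschitz on $I$ for small $h$. Almost surely, $\sup_{s\in I}|\bar\ell(\G,s,h)-\bar L(s,h)|=o(m(h))$ as $h\to0$.
\end{lemma}
\begin{proof}
(a) The lower bound is \ref{f1}. Put $R_d=\sqrt{2\ell_d(\G_d,v,h)}$ and $r=\sqrt{2m(h/(2\sqrt v))}$. We have $R_d\le r$ on the event $\|\G_d\|\le h/2$, which has probability at least $e^{-m(h/2)}$. So, \ref{f3} and \ref{f4} give $\E R_d\le r+\sqrt{2m(h/2)/v}$ and $2L_d\le(\E R_d)^2+1/v$. This proves \eqref{eq:Lbound}. By \ref{f4}, the variables $R_d^2$ are also uniformly integrable. Since $\G_d\to\G$ almost surely and spheres are null sets, $m_d\to m$, and $\ell_d(\G_d,v,h)\to\ell(\G,v,h)$ almost surely. Hence, $L_d\to L$.

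(b) Fix $v$, and put $R^{(k)}=\sqrt{2\ell(\G,v,1/k)}$. By \ref{f3}, \ref{f4} and the Borel--Cantelli lemma, $R^{(k)}-\E R^{(k)}=O(\sqrt{\log k})$ almost surely. Also, $2L(v,1/k)=(\E R^{(k)})^2+O(1)$, and this is $O(m(1/k))$ by (a). Therefore, $\ell(\G,v,h)-L(v,h)=o(m(h))$ along $h=1/k$. Applying \eqref{eq:conv} to both functions extends this to all $h\to0$. Almost surely, it holds for all rational $v$ simultaneously. So, the nonnegative convex functions $\bar\ell(\G,\cdot,h)/m(h)$ and $\bar L(\cdot,h)/m(h)$ are bounded on compact subsets of $(0,\infty)$, uniformly for small $h$. Hence, they are uniformly Lipschitz on $I$, and the convergence is uniform.
\end{proof}

The next lemma is the main step. It holds for every norm on $\mathbb{R}^d$, and its constants do not involve $d$. The use of symmetry to improve the Poincar\'e inequality is in the spirit of \cite{cfm}.

\begin{lemma} \label{lem:key}
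For all $d$, $v$ and $h$, there are numbers $T>0$ and $M\ge0$ such that
\begin{gather}
2v\,\partial_vL_d(v,h)=T-\frac Mv,\qquad-h\,\partial_hL_d(v,h)\le\Big(1+\frac1v\Big)T, \label{eq:key1}\\
M\le T\left(1-\frac23\exp\Big[-1-\frac{2L_d(v,h)}T\Big]\right). \label{eq:key2}
\end{gather}
\end{lemma}
\begin{proof}
For $\x\in\mathbb{R}^d$, let $\X'$ have the distribution of $\sqrt v\G_d$ given $\|\sqrt v\G_d-\x\|\le h$, and put $\mu(\x)=\E\X'$. We have
\begin{align*}
e^{-\ell_d(\x,v,h)}=(2\pi v)^{-d/2}\int_{\|\z\|\le h}e^{-|\x+\z|^2/(2v)}\,d\z .
\end{align*}
Differentiating in $\x$, we get $\mu=v\nabla\ell_d$, and the Jacobian matrix of $\mu$ is $J(\x)=I-v^{-1}\Cov(\X')$. Since $\ell_d$ is convex and even in $\x$,
\begin{align} \label{eq:J}
0\preceq J(\x)\prec I,\qquad\mu(-\x)=-\mu(\x),\qquad|\mu(\x)|\le|\x| .
\end{align}
Differentiating in $v$, we get
\begin{align} \label{eq:dv}
2v\,\partial_v\ell_d=d-v^{-1}\E|\X'|^2=\tr J-v^{-1}|\mu|^2 .
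\end{align}
Also, $\ell_d(s\x,s^2v,sh)$ does not depend on $s$, and so
\begin{align} \label{eq:dh}
-h\,\partial_h\ell_d=v^{-1}\langle\x,\mu\rangle+2v\,\partial_v\ell_d .
\end{align}
Define $\bar J=\E[J(\G_d)]$, $T=\tr\bar J$ and $M=\E|\mu(\G_d)|^2$. Gaussian integration by parts gives $\E[\mu(\G_d)\G_d^{\mathsf{T}}]=\bar J$. We take expectations in \eqref{eq:dv} and \eqref{eq:dh}, which is justified by \eqref{eq:J}. This yields the identity in \eqref{eq:key1} and
\begin{align*}
0<-h\,\partial_hL_d=T/v+T-M/v .
\end{align*}
So, \eqref{eq:key1} holds and $T>0$.

Let $\eta_1,\ldots,\eta_d\in[0,1)$ be the eigenvalues of $\bar J$. The function $\mu_1(\x)=\mu(\x)-\bar J\x$ is odd and orthogonal to the linear functions. So, its Hermite expansion contains only terms of degree at least $3$, and
\begin{align*}
\E|\mu_1(\G_d)|^2\le\tfrac13\E\tr\big[(J(\G_d)-\bar J)^2\big]\le\tfrac13\big(T-\tr\bar J^2\big),
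\end{align*}
where we have used $J^2\preceq J$. Since $M=\tr\bar J^2+\E|\mu_1(\G_d)|^2$, we obtain
\begin{align} \label{eq:gap}
T-M\ge\frac23\sum_j\eta_j(1-\eta_j).
\end{align}

It remains to show that the eigenvalues cannot crowd near $1$. Note that $\ell_d(\x,v,h)$ is the Kullback--Leibler divergence of the distribution of $\X'$ from that of $\sqrt v\G_d$. Among all distributions with a given mean and covariance, this divergence is smallest for the Gaussian one. Hence,
\begin{align*}
2\ell_d(\x,v,h)\ge v^{-1}|\mu(\x)|^2-\tr J(\x)-\log\det(I-J(\x)).
\end{align*}
Taking expectations and using the concavity of $\log\det$, we get $-\sum_j\log(1-\eta_j)\le2L_d+T$. The numbers $\eta_j/T$ sum to $1$, and $\eta_j\le1$. So, by Jensen's inequality,
\begin{align*}
\sum_j\frac{\eta_j}T(1-\eta_j)\ge\exp\Big[\sum_j\frac{\eta_j}T\log(1-\eta_j)\Big]\ge\exp\Big[-\frac{2L_d+T}T\Big].
\end{align*}
Together with \eqref{eq:gap}, this proves \eqref{eq:key2}.
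\end{proof}

\begin{lemma} \label{lem:mono}
Under \ref{b2}, there is $\kappa_0\in(1/2,1)$ such that $L(\cdot,h)$ is strictly increasing on $[\kappa_0,1]$ for all small $h$.
\end{lemma}
\begin{proof}
By \ref{b2}, there is a constant $q>1$ such that $6m(qh/2)+1\le m(\sqrt2h)/4$ for all small $h$. Fix such an $h$, and let $d$ be so large that $m_d(\sqrt2h)\ge m(\sqrt2h)/2$. For $1/2\le v\le1$, \eqref{eq:Lbound} gives
\begin{align*}
\tfrac12m(\sqrt2h)\le L_d(v,h)\le6m(h/2)+1,\qquad L_d(v,qh)\le\tfrac14m(\sqrt2h).
\end{align*}
Since $L_d$ is convex in $h$, it follows from \eqref{eq:key1} that
\begin{align*}
3T\ge-h\,\partial_hL_d(v,h)\ge\frac{L_d(v,h)-L_d(v,qh)}{q-1}\ge\frac{m(\sqrt2h)}{4(q-1)}.
\end{align*}
So, $T\ge cm(h)$ and $L_d/T\le C$, with constants free of $d$, $v$ and $h$. By \eqref{eq:key2}, $M\le(1-2\delta)T$ for a constant $\delta\in(0,1/4)$. Put $\kappa_0=1-\delta$. For $\kappa_0\le v\le1$, \eqref{eq:key1} gives $2v\,\partial_vL_d\ge\delta T\ge c\delta m(h)$. Integrating in $v$ and letting $d\to\infty$ completes the proof.
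\end{proof}

\begin{lemma} \label{lem:strong}
Under \ref{b2}, there are constants $c,r_0>0$ such that
\begin{align*}
\bar L(s,h)+\bar L(s',h)-2\bar L\Big(\frac{s+s'}2,h\Big)\ge c(s'-s)^2m(r)
\end{align*}
whenever $0<s<s'$ and $r:=h(s+s')/(s'-s)\le r_0$.
\end{lemma}
\begin{proof}
For $\x\in\mathbb{R}^d$, put $D(\x)=\min\{|\z|:\z\in\mathbb{R}^d,\ \|\z-\x\|\le r\}$ and $B_s=\{\y:\|\y-s\x\|\le sh\}$. If $\y\in B_s$ and $\y'\in B_{s'}$, then $(\y+\y')/2\in B_{(s+s')/2}$. Also, $\|(\y'-\y)/(s'-s)-\x\|\le r$, so that $|\y'-\y|\ge(s'-s)D(\x)$. The standard normal density $\gamma$ satisfies $\gamma((\y+\y')/2)=\sqrt{\gamma(\y)\gamma(\y')}\,e^{|\y'-\y|^2/8}$. So, the Pr\'ekopa--Leindler inequality \citep{ball} gives
\begin{align} \label{eq:pl}
\bar\ell_d(\x,s,h)+\bar\ell_d(\x,s',h)-2\bar\ell_d\Big(\x,\frac{s+s'}2,h\Big)\ge\frac14(s'-s)^2D(\x)^2 .
\end{align}

By \ref{b2}, there is a constant $w>0$ such that $m(r/\sqrt w)\le m(2r)/4$ for small $r$. Suppose that $D(\x)^2\le w\,m(2r)/2$, and let $\z$ attain the minimum in $D(\x)$. Then, by \ref{f3},
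\begin{align*}
\ell_d(\x,w,2r)\le\ell_d(\z,w,r)\le m(r/\sqrt w)+\frac{|\z|^2}{2w}\le\frac{m(2r)}2 .
\end{align*}
On the other hand, $\E[e^{-\ell_d(\G_d,w,2r)}]=\PP[\sqrt{1+w}\,\|\G_d\|\le2r]\le e^{-m_d(2r)}$. By Markov's inequality,
\begin{align*}
\PP\big[D(\G_d)^2\le w\,m(2r)/2\big]\le\exp\big[m(2r)/2-m_d(2r)\big]\le1/2
\end{align*}
for small $r$ and all large $d$. Hence, $\E[D(\G_d)^2]\ge w\,m(2r)/4\ge cm(r)$. We now take expectations in \eqref{eq:pl} and let $d\to\infty$.
\end{proof}

\begin{lemma} \label{lem:laplace}
Assume \ref{b1}. Fix $\x$, let $N(h)\to\infty$ as $h\to0$, and let $s_h$ stay in a compact subset of $(0,\infty)$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item there are $c_0,v_0>0$ such that $m(h/\sqrt v)\ge m(h)+c_0N(h)\log v$ for all $v\ge v_0$ and all small $h$;
\item $\ell(\x,v,h)\le m(h)+O(N(h))$ for each fixed $v$;
\item $\liminf_{h\to0}[\bar\ell(\x,s_h\pm\delta,h)-\bar\ell(\x,s_h,h)]/N(h)>0$ for both signs and each small $\delta>0$.
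\end{enumerate}
Then $\int|v-s_h^{-2}|^p\,\Pi_{\x,h}(dv)\to0$ for every $p>0$.
\end{lemma}
\begin{proof}
Put $f(s)=\bar\ell(\x,s,h)$ and $\Delta=f(s_h+\delta)-f(s_h)$, so that $\Delta\to\infty$. By convexity, $f\ge f(s_h+\delta)$ on $[s_h+\delta,\infty)$, and $f\le f(s_h+\delta)-\Delta/2$ on $[s_h,s_h+\delta/2]$. So, by \eqref{eq:post},
\begin{align*}
\Pi_{\x,h}\{v:v^{-1/2}\ge s_h+\delta\}\le\frac{e^{-\Delta/2}}{\PP[s_h\le V^{-1/2}\le s_h+\delta/2]}.
\end{align*}
The denominator is bounded away from $0$ by \ref{b1} and compactness. So, the left side tends to $0$. The same argument applies to $\{v:v^{-1/2}\le s_h-\delta\}$.

It remains to control large $v$. By convexity, (ii) holds uniformly for $1\le v\le2$, and so $\phi(\x,h)\ge e^{-m(h)-CN(h)}$ for small $h$. Choose a constant $R\ge v_0$ with $c_0\log R>C$. By \ref{f1} and (i), for small $h$,
\begin{align*}
\int_{v\ge R}v^p\,\Pi_{\x,h}(dv)\le\sup_{v\ge R}v^{p-c_0N(h)}e^{CN(h)}=R^{p-c_0N(h)}e^{CN(h)},
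\end{align*}
which tends to $0$.
\end{proof}

\subsection{A result required to prove Theorem~\ref{thm:3}}
For a standard normal variable $\xi$ and $r>0$, we have
\begin{align} \label{eq:normal}
\tfrac13\min\{r,1\}\le\PP[|\xi|\le r]\le\min\{r,1\}.
\end{align}

\begin{lemma} \label{lem:basis}
Under \ref{b3}, $\mathcal{H}$ has an orthonormal basis $\{\e_j\}$ with nonincreasing norms $\|\e_j\|$ such that the following holds. With $\mathsf{n}(u)=\#\{j:\|\e_j\|>e^{-u}\}$, as $u\to\infty$,
\begin{align*}
\mathsf{n}(u)\sim C_0bu^{b-1},\qquad\sum_{j>\mathsf{n}(u)}\|\e_j\|=O(u^{b-1}e^{-u}),
\end{align*}
and $m_d(e^{-u})\sim C_0u^b$ uniformly in $d\ge\mathsf{n}(u)$.
\end{lemma}
\begin{proof}
Let $\mathcal{K}\subset\mathcal{H}$ consist of the vectors that represent the restrictions to $\mathcal{H}$ of the functionals in the unit ball of $\mathcal{C}^*$. Then $\|\z\|=\sup_{\mathbf{k}\in\mathcal{K}}\langle\mathbf{k},\z\rangle$ for $\z\in\mathcal{H}$. Since the embedding of $\mathcal{H}$ in $\mathcal{C}$ is compact and injective, $\mathcal{K}$ is compact and spans a dense subspace. Recursively, choose $\mathbf{k}_j\in\mathcal{K}$ at the largest distance, say $\sigma_j$, from the span of $\mathbf{k}_1,\ldots,\mathbf{k}_{j-1}$. The $\sigma_j$ are positive, and they decrease to $0$ by compactness. So, the Gram--Schmidt procedure yields an orthonormal basis $\{\e_j\}$ of $\mathcal{H}$. We have $\langle\mathbf{k}_j,\e_j\rangle=\sigma_j$ and $|\langle\mathbf{k},\e_j\rangle|\le\sigma_j$ for all $\mathbf{k}\in\mathcal{K}$. Hence, $\|\e_j\|=\sigma_j$.

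Put $\Xi(u)=\sum_j(u+\log\sigma_j)_+=\int_{-\infty}^u\mathsf{n}(z)\,dz$. For $j\le d$, the variable $\langle\mathbf{k}_j,\G_d\rangle$ is the sum of $\sigma_j\xi_j$ and a linear combination of $\xi_1,\ldots,\xi_{j-1}$, and its modulus is at most $\|\G_d\|$. Conditioning successively and using \eqref{eq:normal}, we get
\begin{align} \label{eq:Xi}
\Xi(u)\le m_d(e^{-u})\le m(e^{-u})\quad\text{for } d\ge\mathsf{n}(u).
\end{align}
In particular, $u\,\mathsf{n}(u)\le\Xi(2u)=O(u^b)$. Therefore,
\begin{align*}
\sum_{j>\mathsf{n}(u)}\sigma_j\le\sum_{i\ge0}\mathsf{n}(u+i+1)e^{-u-i}=O(u^{b-1}e^{-u}).
\end{align*}
Fix $\epsilon>0$, and put $u'=(1+\epsilon)u$ and $d=\mathsf{n}(u')$. For large $u$, Markov's inequality gives $\PP[\|\G-\G_d\|\le e^{-u}/2]\ge1/2$. Also, if $\sigma_j|\xi_j|\le e^{-u'}$ for all $j\le d$, then $\|\G_d\|\le de^{-u'}\le e^{-u}/2$. By independence and \eqref{eq:normal},
\begin{align*}
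m(e^{-u})\le\Xi((1+\epsilon)u)+d\log3+\log2 .
\end{align*}
Since $d=O(u^{b-1})$ and $\epsilon$ is arbitrary, this and \eqref{eq:Xi} give $\Xi(u)\sim C_0u^b$. The assertion on $m_d$ follows from \eqref{eq:Xi}. The assertion on $\mathsf{n}$ follows because $\mathsf{n}$ is monotone.
\end{proof}

\subsection{A result required to prove Theorems~\ref{thm:4} and \ref{thm:5}}
In all our models, $\phi(\x,\cdot)$ is positive and continuous by \ref{f2}.

\begin{lemma} \label{lem:lln}
Fix $\x$, and put $\Z=\Psi(\Y)$ and $D=\|\X-\x\|$. Suppose that, as $h\to0$, $\E[\|\Z\|^2\mid D\le h]$ is bounded, and $\E[\|\Theta(\X)-\z_h\|\mid D\le h]\to0$ for some nonrandom $\z_h\in\mathcal{B}$. Then, under \ref{a1} and \ref{a2}, $\widehat\Theta_n(\x,h_n)-\z_{h_n}\to\mathbf{0}$ in probability. If $K$ is nonincreasing on $[0,1]$ and $h_n\le h_n'\to0$, then $\sup_{h_n\le h\le h_n'}\|\widehat\Theta_n(\x,h)-\z_h\|\to0$ in probability.
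\end{lemma}
\begin{proof}
By \ref{a1}, $\E[K(D/h)]\ge k_1\phi(\x,h)$ and $\|\E[\Z K(D/h)]\|=O(\phi(\x,h))$. Further,
\begin{align*}
\left\|\frac{\E[\Z K(D/h)]}{\E[K(D/h)]}-\z_h\right\|\le\frac{k_2}{k_1}\E\big[\|\Theta(\X)-\z_h\|\bigm|D\le h\big]\longrightarrow0 .
\end{align*}
Put $\mathbf{S}_K(h)=\sum_{i\le n}\{\Z_iK(D_i/h)-\E[\Z K(D/h)]\}$. It is enough to show that $\mathbf{S}_K(h)/(n\phi(\x,h))\to\mathbf{0}$ in the required sense, because the denominator of the estimate is the special case $\Z=1$. Since $\mathcal{B}$ has type 2, $\E\|\mathbf{S}_K(h)\|^2\le Cn\phi(\x,h)$ for small $h$. This proves the first assertion.

Let $\mathbf{S}(h)$ denote $\mathbf{S}_K(h)$ when $K$ is the indicator of $[0,1]$, and put $S^*(h)=\sup_{r\le h}\|\mathbf{S}(r)\|$. If $K$ is nonincreasing, then writing $K=\int_0^{k_2}\mathbb{I}(K>y)\,dy$, we see that $\|\mathbf{S}_K(h)\|\le k_2S^*(h)$. Introduce independent random signs $\varepsilon_i$, condition on the data, and arrange the observations in increasing order of $D_i$. Symmetrization, L\'evy's inequality \citep{lt} and the type 2 inequality give
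\begin{align*}
\E[S^*(h)^2]\le8\,\E\Big\|\sum_{i\le n}\varepsilon_i\Z_i\mathbb{I}(D_i\le h)\Big\|^2\le Cn\phi(\x,h).
\end{align*}
Divide $[h_n,h_n']$ into the intervals on which $2^j\le\phi(\x,h)/\phi(\x,h_n)\le2^{j+1}$, $j\ge0$. Applying Chebyshev's inequality at the right end point of each interval, we get
\begin{align*}
\PP\Big[\sup_{h_n\le h\le h_n'}\frac{S^*(h)}{n\phi(\x,h)}>\epsilon\Big]\le\sum_{j\ge0}\frac{C\,2^{-j}}{\epsilon^2n\phi(\x,h_n)},
\end{align*}
which tends to $0$ for every $\epsilon>0$.
\end{proof}

\end{document}
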